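# Round-Optimal Byzantine Approximate Agreement in Every Dimension and on Chordal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In approximate agreement, $n$ clients, up to $f$ of them Byzantine, must output nearby points in the convex hull of the honest inputs. The deterministic round complexity is known on the real line, but it has remained open in dimension $d\ge2$. We show that the dimension costs at most four rounds. For every $d$, every norm, and the optimal resilience $n>\max\{3,d+1\}f$, the synchronous round complexity exceeds that of the scalar problem with binary inputs by at most $4$. Shrinking the diameter by a factor $\varepsilon$ therefore takes
$$\Theta\Big(\min\Big\{f+1,\ 1+\frac{\log(1/\varepsilon)}{\log(n/f)+\log(1+\log(1/\varepsilon))}\Big\}\Big)$$
rounds. The overhead in asynchronous networks is also an additive constant. Our protocol, `LevelSafe`, first brings the clients' views close and then applies a convex-valid aggregator whose sensitivity does not depend on $n$ or $f$. The method extends to CAT(0) spaces. It gives an order-optimal protocol for every chordal graph with clique number $\omega$ when $n>\max\{3,\omega\}f$, using $O(\log\Delta/\log\log\Delta)$ rounds for diameter $\Delta$. Whether $o(\Delta)$ rounds suffice was an open problem.

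## 1 Introduction

Approximate agreement lets clients reconcile their values without a trusted server [9]. It is used in clock synchronization, robot gathering, and decentralized learning. When the values are vectors, the standard requirement is that every output lie in the convex hull of the honest inputs [21].

For scalars, the number of synchronous rounds is known up to a constant factor [3, 11]. Optimal protocols converge faster than any geometric sequence, because a client that equivocates is exposed. For vectors, the known protocols either contract the diameter by a constant factor per iteration [15, 20] or spend $f+1$ rounds on exact agreement [21]. Fuchs et al. [14] recently matched the scalar bound on trees and block graphs. They point out that round-optimality beyond the real line is poorly understood, and that even $o(\Delta)$ rounds are not known to suffice on chordal graphs of diameter $\Delta$.

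> **Question:** *How many more rounds does Byzantine approximate agreement need in $\mathbb R^d$, or on a chordal graph, than on the real line?*

In work on private federated learning, Xiang et al. [26] show that a robust aggregator, the coordinate-wise trimmed mean, is Lipschitz in each input, which suggests seeking such an aggregator here. They shrink the differences between messages *before* aggregating, and the aggregate inherits the shrinkage. Their goal is to make the outputs on two neighboring datasets close. Our protocol has a similar structure and aims to make the outputs on two honest clients' views close.

The obstacle is validity. The coordinate-wise trimmed mean can leave the honest convex hull. Worse, at optimal resilience, every aggregator that stays in the hull can jump by the full diameter when one input changes (Section 4). We therefore keep the input points fixed and shrink the disagreement about *how much each sender is trusted*. In these variables a Lipschitz convex-valid aggregator exists.

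**Contributions.**

- Section 4 recalls the scalar lower bound and shows that vectors can be strictly harder than scalars.
- Section 5 presents `LevelSafe`. Its aggregator averages over the safe areas of the level sets of a trust vector.
- Section 6.2 bounds the sensitivity of this aggregator independently of $n$ and $f$.
- Section 6.3 determines the round complexity up to an additive $4$ in every finite-dimensional normed space. On CAT(0) spaces and chordal graphs, it does so up to a factor $2$ and an additive constant. Analogous bounds hold in asynchronous networks.

## 2 Related Work

**Scalar approximate agreement.** Dolev et al. [9] introduced the problem, and Abraham et al. [1] solved it asynchronously for $n>3f$. Fekete [11] proved the synchronous lower bound, which Ben-Or et al. [3] matched for $n>3f$. Freitas et al. [13] run $n$ binary instances in parallel to weight the contributions to a common coin. Our first two steps follow their pattern. Their last step is a weighted sum, which has no convex validity and whose sensitivity grows with $f$.

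**Multidimensional approximate agreement.** Mendes, Herlihy, Vaidya, and Garg [21] introduced safe areas. They established the thresholds $n>\max\{3,d+1\}f$ for synchronous networks and $n>(d+2)f$ for asynchronous ones. Függer and Nowak [15] obtained the dimension-free contraction factor $\sqrt{7/8}$ per iteration, and Melnyk [20] improved this constant using smallest enclosing balls. Both give $O(\log(1/\varepsilon))$ rounds. The network-agnostic model was studied in [8, 16], and its optimal resilience was determined in [17]. Milentijević and Schmid [22] obtain higher resilience by weakening convex validity.

**Graphs and other spaces.** Nowak and Rybicki [23] proposed a logarithmic-round protocol for chordal graphs. Constantinescu et al. [8] showed it to be incorrect and gave a protocol with linearly many rounds. Fuchs et al. [14] obtained $O(\log\Delta/\log\log\Delta)$ rounds for trees and block graphs. Albert and Rajsbaum [2] solve simplex agreement by agreeing in a continuous space and then rounding. Our rounding step is in the same spirit.

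**Geometric tools.** Averaging a set function over level sets is the Lovász extension [19]. That the movement of Steiner points telescopes along nested convex sets is the idea behind the convex body chasing algorithm of Bubeck et al. [6]. Our CAT(0) argument adapts the standard treatment of barycenters [25].

## 3 Problem Formulation

**System.** There are $n$ clients, connected pairwise by authenticated channels. Protocols are deterministic. Messages may contain points and real numbers, and local computation is not charged.

**Threat model.** Up to $f\ge1$ clients are Byzantine. They may collude and send different messages to different receivers. The set of honest clients is $\mathcal G$. We consider three network models.

- *Synchronous.* Clients proceed in lock-step rounds.
- *Asynchronous.* Delays and starting times are arbitrary but finite. Early messages are buffered, and clients keep relaying after they output. Running time is measured from the last honest start, over executions in which messages between honest clients take at most one time unit.
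- *Network-agnostic,* with a parameter $0\le f_a\le f$. The protocol must tolerate $f$ faults if all clients start together and all delays are at most one unit. It must tolerate $f_a$ faults otherwise.

We set $f_a=0$ in the synchronous model and $f_a=f$ in the asynchronous model.

**Input spaces.** The space $X$ has at least two points. It is either a $d$-dimensional real normed space or a *Hadamard space*, that is, a complete CAT(0) space. We write $\operatorname{conv}$ for the closed convex hull.

Let $h$ bound the Helly number of $X$: a finite family of closed convex sets has a common point whenever every $h$ or fewer of them do. In a normed space, $h=d+1$. Our upper bounds assume
$$n>\max\{3,h\}\,f\qquad\text{and}\qquad n>f+h f_a. \tag{1}$$
In $\mathbb R^d$, this gives the synchronous and asynchronous thresholds of [21].

Honest client $j$ has input $x_j\in X$. Let $H=\operatorname{conv}\{x_j:j\in\mathcal G\}$, and let $D$ be the diameter of the honest inputs. Since balls are convex, $H$ also has diameter $D$.

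**Definition 1 ($\varepsilon$-agreement).** Let $\varepsilon\in(0,1)$. Every honest client $i$ must output a point $y_i\in H$, and $\operatorname{dist}(y_i,y_j)\le\varepsilon D$ must hold for all $i,j\in\mathcal G$. *Binary* $\varepsilon$-agreement is the case $X=\mathbb R$ with inputs in $\{0,1\}$.

A graph is *chordal* if it has no induced cycle of length four or more. A vertex set is *convex* if it contains every induced path between two of its vertices. This is the monophonic convexity used for chordal graphs in [8, 23].

**Definition 2 (graph agreement).** Let $\Gamma$ be a publicly known finite connected chordal graph with diameter $\Delta\ge2$ and clique number $\omega$. Inputs and outputs are vertices. The honest outputs must lie in the smallest convex set containing the honest inputs, and any two must be equal or adjacent.

We write $R_X(\varepsilon)$, $R_{\rm bin}(\varepsilon)$, and $R_\Gamma$ for the optimal synchronous round complexities. The optimal asynchronous running times are $T_X(\varepsilon)$, $T_{\rm bin}(\varepsilon)$, and $T_\Gamma$. All refer to the same $n$ and $f$. Logarithms are natural, and all hidden constants are absolute.

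## 4 Lower Bound

The proofs for this section are in Appendix C. Define
$$\rho(\varepsilon)=\min\Big\{f+1,\ 1+\frac{\log(1/\varepsilon)}{\log(n/f)+\log(1+\log(1/\varepsilon))}\Big\}.$$

**Theorem 1.** *We have $R_X(\varepsilon)\ge R_{\rm bin}(\varepsilon)$ and $R_\Gamma\ge R_{\rm bin}(1/\Delta)$. The same holds with $T$ in place of $R$.*

**Lemma 1 (Scalar complexity [3, 11, 24]).** *If $n>3f$, then $R_{\rm bin}(\varepsilon)=\Theta(\rho(\varepsilon))$.*

These two statements are essentially known; see [14] for the case of graphs. They give the benchmark that we will match. The next lemma shows that it cannot always be matched exactly.

**Lemma 2 (One round).** *Let $X$ be a normed space of dimension $d\ge2$, and let $n=(d+1)f+1$. Then $R_{\rm bin}(1/d)=1$, but $R_X(\varepsilon)\ge2$ for every $\varepsilon<1$.*

The hard instance places $f$ inputs at each vertex of a simplex and one extra input at one of the vertices. That vertex is the only point in the convex hull of every $n-f$ inputs. Moving the extra input thus moves every convex-valid aggregate from one vertex to another. So the per-input sensitivity bound of [26] has no direct convex-valid counterpart.

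## 5 Algorithm: `LevelSafe`

Each input point is disseminated once. Afterwards the clients work only on *trust vectors* $w\in[0,1]^n$, where $w_j$ is the extent to which the point of sender $j$ counts.

**Definition 3 (safe area [16, 21]).** Given points $(x_j)_{j\in V}$ with $V\subseteq[n]$ and $|V|\ge n-f$, let
$$m(V)=\min\{n-f,\ |V|-f_a\},\qquad S(V)=\bigcap_{W\subseteq V,\ |W|=m(V)}\operatorname{conv}\{x_j:j\in W\}.$$

In a normed space, fix an inner product whose norm satisfies $\|x\|\le|x|\le\sqrt d\,\|x\|$. One exists by John's theorem. Let $g$ be a standard Gaussian vector for this inner product. The *support function* and the *Steiner point* of a nonempty compact convex set $K$ are
$$\sigma_K(g)=\max_{z\in K}\langle g,z\rangle,\qquad \operatorname{st}(K)=\mathbb E[g\,\sigma_K(g)].$$

**Definition 4 (level aggregator).** Suppose that at least $n-f$ coordinates of $w$ equal $1$. For $\theta\in(0,1]$, let $V_\theta(w)=\{j:w_j\ge\theta\}$. In a normed space, set
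$$\operatorname{Agg}(w)=\int_0^1\operatorname{st}\big(S(V_\theta(w))\big)\,d\theta .$$
In a Hadamard space, let $\operatorname{Agg}(w)$ be the minimizer over $y\in X$ of
$$\Phi_w(y)=\int_0^1\ \sup_{z\in S(V_\theta(w))}\operatorname{dist}(y,z)^2\,d\theta .$$

Both integrals are finite sums. They involve only the points $x_j$ with $w_j>0$.

> **Algorithm 1: `LevelSafe`**, for client $i$, with parameter $\delta\in(0,1)$.
>
> 1. **Disseminate.** Send $x_i$ using the procedure of Lemma 3, and obtain $b^i\in\{0,1\}^n$.
> 2. **Contract.** For all $j\in[n]$ in parallel, run binary $\delta$-agreement with input $b^i_j$. Call the output $w^i_j$.
> 3. **Aggregate.** Wait until $x_j$ is known for every $j$ with $w^i_j>0$. Output $\operatorname{Agg}(w^i)$.

In the network-agnostic model, step 2 uses an asynchronous protocol that tolerates $f$ faults.

## 6 Convergence Analysis of `LevelSafe` (Upper Bound)

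We assume (1) throughout this section. The proofs are in Appendices D and E.

### 6.1 Building Blocks

Both lemmas here rest on standard techniques [1, 7, 9, 12]. For $C\subseteq N\subseteq[n]$, define the box
$$Q(C,N)=\{w\in[0,1]^n:\ w_j=1\text{ for }j\in C,\ \ w_j=0\text{ for }j\notin N\}.$$

**Lemma 3 (Dissemination).** *There is a procedure, taking $3$ synchronous rounds or $O(1)$ time in the other two models, with the following guarantee. In every execution there are sets $C\subseteq N\subseteq[n]$ and points $(x_j)_{j\in N}$, equal to the true inputs for honest $j$, such that:*

1. *$|C|\ge n-f$, and $b^i\in Q(C,N)$ for every honest $i$;*
2. *every honest client obtains $x_j$ for every $j\in N$;*
3. *either $\mathcal G\subseteq C$, or at most $f_a$ clients are Byzantine.*

**Lemma 4 (Scalar steps).** *Let $X=\mathbb R$ and $n>3f$.*

1. *One synchronous round achieves $(1/k)$-agreement, where $k=\lceil n/f\rceil-2$.*
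2. *$O(1)$ asynchronous time achieves $\lambda$-agreement, where $\lambda=\min\{1/2,(f/n)^{1/3}\}$.*

Under (1) we have $k\ge\max\{2,h-1\}$. Repeating the second step gives
$$T_{\rm bin}(\varepsilon)=O\Big(1+\frac{\log(1/\varepsilon)}{\log(n/f)}\Big). \tag{2}$$

### 6.2 Sensitivity Results of `LevelSafe`

Fix $C\subseteq N$ with $|C|\ge n-f$, and fix points $(x_j)_{j\in N}$. A *chain* is a sequence $C=V_0\subset V_1\subset\dots\subset V_p=N$ that adds one index at a time. Along a chain, safe areas first grow and then shrink.

**Lemma 5 (Safe areas).** *Let $C\subseteq V\subseteq N$. Then $S(V)\ne\emptyset$. For $j\in N\setminus V$, we have $S(V)\subseteq S(V\cup\{j\})$ if $|V|<n-f+f_a$, and $S(V)\supseteq S(V\cup\{j\})$ otherwise.*

**Lemma 6 (Level averages).** *Let $\varphi$ be a real function on $\{V:C\subseteq V\subseteq N\}$ with $\sum_s|\varphi(V_s)-\varphi(V_{s-1})|\le\Lambda$ along every chain. Let $\hat\varphi(w)=\int_0^1\varphi(V_\theta(w))\,d\theta$. Then for all $w,w'\in Q(C,N)$,*
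$$|\hat\varphi(w)-\hat\varphi(w')|\le\Lambda\,\|w-w'\|_\infty .$$

The proof resembles the sensitivity proof of [26]: the function is piecewise linear, and we bound its slope on each piece. For a monotone function of the safe area, Lemma 5 makes the slopes telescope. One sender may still move the aggregate a long way, but the total influence of all senders is bounded independently of their number.

Let $c=1$ if $f_a\in\{0,f\}$, and let $c=2$ otherwise.

**Proposition 1 (Sensitivity).** *Suppose that $S(V)\subseteq H$ whenever $C\subseteq V\subseteq N$. Let $w,w'\in Q(C,N)$ satisfy $\|w-w'\|_\infty\le\delta$. Then $\operatorname{Agg}(w)$ is well defined and lies in $H$, and*
$$\operatorname{dist}\big(\operatorname{Agg}(w),\operatorname{Agg}(w')\big)\le
\begin{cases}c\,d\,\delta\,D&\text{in a $d$-dimensional normed space,}\\ \sqrt{c\,\delta}\;D&\text{in a Hadamard space.}\end{cases}$$

### 6.3 Convergence Results of `LevelSafe`

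**Proposition 2 (Reduction).** *`LevelSafe` solves $\varepsilon$-agreement with $\delta=\varepsilon/(cd)$ in a normed space, and with $\delta=\varepsilon^2/c$ in a Hadamard space. Beyond step 2, it takes $3$ synchronous rounds, or $O(1)$ time in the other models.*

**Theorem 2 (Normed spaces).** *Let $X$ be any $d$-dimensional normed space. If $n>\max\{3,d+1\}f$, then*
$$R_{\rm bin}(\varepsilon)\le R_X(\varepsilon)\le R_{\rm bin}(\varepsilon)+4,\qquad\text{so}\qquad R_X(\varepsilon)=\Theta(\rho(\varepsilon)).$$
*If $n>(d+2)f$, then $T_{\rm bin}(\varepsilon)\le T_X(\varepsilon)\le T_{\rm bin}(\varepsilon)+O(1)$.*

**Theorem 3 (Hadamard spaces).** *Let $X$ be a Hadamard space with Helly number at most $h$. If $n>\max\{3,h\}f$, then*
$$R_{\rm bin}(\varepsilon)\le R_X(\varepsilon)\le2R_{\rm bin}(\varepsilon)+7.$$
*If $n>(h+1)f$, then $T_{\rm bin}(\varepsilon)\le T_X(\varepsilon)\le2T_{\rm bin}(\varepsilon)+O(1)$.*

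**Theorem 4 (Chordal graphs).** *If $n>\max\{3,\omega\}f$, then*
$$R_{\rm bin}(1/\Delta)\le R_\Gamma\le2R_{\rm bin}(1/\Delta)+13,\qquad\text{so}\qquad R_\Gamma=\Theta(\rho(1/\Delta)).$$
*If $n>(\omega+1)f$, then $T_{\rm bin}(1/\Delta)\le T_\Gamma\le2T_{\rm bin}(1/\Delta)+O(1)$.*

The three upper bounds on time also hold in the network-agnostic model under (1), with $h=\omega$ for graphs.

**Remark 1 (Optimal bound for normed spaces).**

- **Why the dimension disappears.** Proposition 1 loses a factor $d$. But the problem is solvable only if $n/f>d+1$, and then a single scalar round gains a factor $d$.
- **The additive constant.** By Lemma 2, the constant $4$ cannot be replaced by $0$.
- **Comparison with [15, 20].** Those protocols use $O(\log(1/\varepsilon))$ rounds in Euclidean space. Up to an additive constant, Theorem 2 divides this by $\log(n/f)+\log\log(1/\varepsilon)$. By (2), the asynchronous gain is $\log(n/f)\ge\log d$. For example, $\varepsilon=d^{-O(1)}$ now takes $O(1)$ rounds in both models, rather than $O(\log d)$.

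**Remark 2 (Results for chordal graphs).**

- **The open problem.** Theorem 4 answers the question recorded in [14]. It gives $O(\log\Delta/\log\log\Delta)$ synchronous rounds and $O(\log\Delta)$ asynchronous time, regardless of the number of vertices.
- **The geometry.** Earlier reductions [14, 23] pass through a clique tree, which can be arbitrarily long even when $\Delta=2$. We work in the clique complex. It is a Hadamard space in which any two vertices are at distance at most $\sqrt2\,\Delta$.

## 7 Conclusion

Convex validity is incompatible with low sensitivity to the input points, but it is compatible with low sensitivity to trust weights. This reduces approximate agreement to parallel binary instances. The reduction settles the deterministic round complexity in all finite-dimensional normed spaces, and on chordal graphs with $n>\max\{3,\omega\}f$.

## References

[1] I. Abraham, Y. Amit, D. Dolev. Optimal resilience asynchronous approximate agreement. OPODIS 2004.

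[2] A. Albert, S. Rajsbaum. Solving approximate agreement on continuous and discrete spaces. arXiv:2606.23260, 2026.

[3] M. Ben-Or, D. Dolev, E. Hoch. Simple gradecast based algorithms. arXiv:1007.1049, 2010.

[4] G. Bracha. Asynchronous Byzantine agreement protocols. *Information and Computation*, 1987.

[5] M. Bridson, A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

[6] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. SODA 2020.

[7] R. Canetti, T. Rabin. Fast asynchronous Byzantine agreement with optimal resilience. STOC 1993.

[8] A. Constantinescu, D. Ghinea, R. Wattenhofer, F. Westermann. Convex consensus with asynchronous fallback. DISC 2024. Full version: IACR ePrint 2023/1364.

[9] D. Dolev, N. Lynch, S. Pinter, E. Stark, W. Weihl. Reaching approximate agreement in the presence of faults. *J. ACM*, 1986.

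[10] M. Farber, R. Jamison. Convexity in graphs and hypergraphs. *SIAM J. Algebraic and Discrete Methods*, 1986.

[11] A. Fekete. Asymptotically optimal algorithms for approximate agreement. *Distributed Computing*, 1990.

[12] P. Feldman, S. Micali. An optimal probabilistic protocol for synchronous Byzantine agreement. *SIAM J. Computing*, 1997.

[13] L. Freitas, P. Kuznetsov, A. Tonkikh. Distributed randomness from approximate agreement. DISC 2022.

[14] M. Fuchs, D. Ghinea, Z. Parsaeian, J. Rybicki. Round and resilience-optimal approximate agreement on trees and block graphs. PODC 2026. arXiv:2502.05591.

[15] M. Függer, T. Nowak. Fast multidimensional asymptotic and approximate consensus. DISC 2018.

[16] D. Ghinea, C.-D. Liu-Zhang, R. Wattenhofer. Multidimensional approximate agreement with asynchronous fallback. SPAA 2023.

[17] D. Ghinea, D. Melnyk, T. Milentijević. Network-agnostic multidimensional approximate agreement with optimal resilience. IACR ePrint 2026/287.

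[18] S. Ivanov. On Helly's theorem in geodesic spaces. *Electronic Research Announcements in Mathematical Sciences*, 2014.

[19] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

[20] D. Melnyk. Faster convergence of multidimensional approximate agreement via smallest enclosing balls. arXiv:2609.01490, 2026.

[21] H. Mendes, M. Herlihy, N. Vaidya, V. Garg. Multidimensional agreement in Byzantine systems. *Distributed Computing*, 2015.

[22] T. Milentijević, S. Schmid. Fast multidimensional approximate agreement with optimal resilience using ball validity. arXiv:2609.07599, 2026.

[23] T. Nowak, J. Rybicki. Byzantine approximate agreement on graphs. DISC 2019.

[24] M. Pease, R. Shostak, L. Lamport. Reaching agreement in the presence of faults. *J. ACM*, 1980.

[25] K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemporary Mathematics* 338, 2003.

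[26] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, L. Su. Optimal Byzantine-resilient federated learning with user-level differential privacy. arXiv:2611.10898, 2026.

---

# Appendices

## A Limitations

1. We optimize rounds only. As in [15, 21], a safe area is an intersection of up to $\binom nf$ hulls. We claim no bound on local computation or bit complexity.
2. Definition 1 is relative and needs no knowledge of $D$. To reach a prescribed absolute accuracy, the clients must know an upper bound on $D$.
3. The resilience in Theorem 4 is not optimal for every graph: for block graphs, $n>3f$ suffices [14]. The theorem concerns monophonic convexity, not shortest-path convexity.

## B Useful Facts

**F1. Gradecast [12].** Let $n>3f$. In round 1 the sender sends its value to all. In round 2 every client echoes to all what it received. In round 3 a client that saw $n-f$ echoes of one value sends to all a vote for it. A client adopts a value with grade $2$ if it has $n-f$ votes, and otherwise with grade $1$ if it has $f+1$ votes. If neither occurs, its grade is $0$. Among honest clients:

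- an honest sender's value gets grade $2$ everywhere;
- if one client has grade $2$, all have positive grade;
- all clients with positive grade hold the same value.

**F2. Reliable broadcast [4].** Let $n>3f$. Honest clients never deliver different values for one sender. For an honest sender they deliver its value, within $3$ time units. If one honest client delivers, all do within $2$ further units. These times count from when all honest clients have started.

**F3. Trimmed mean.** For $a\in\mathbb R^q$ with $q>2f$, let $\operatorname{TM}(a)$ be the mean after the $f$ smallest and $f$ largest entries are discarded. Suppose that $a$ and $a'$ differ in at most $s$ entries, and each has at most $f$ entries outside a closed interval $I$. Then both trimmed means lie in $I$, and
$$|\operatorname{TM}(a)-\operatorname{TM}(a')|\le\frac{s\,|I|}{q-2f}.$$
Indeed, the retained entries lie in $I$, so clamping all entries to $I$ changes neither mean. As a function of one entry, $\operatorname{TM}$ is continuous and piecewise linear, with slopes $0$ and $1/(q-2f)$. This is the per-coordinate sensitivity bound of [26]. Now change the clamped entries one at a time.

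**F4. Fekete's bound [11, Theorem 15].** If binary $\varepsilon$-agreement is solvable in $R\ge1$ rounds, then $\varepsilon\ge f_1\cdots f_R/(n+f)^R$ for all positive integers with $f_1+\dots+f_R\le f$.

**F5. Hadamard spaces.**

- (a) Geodesics are unique. If $(\gamma_s)_{s\in[0,1]}$ is the geodesic from $y$ to $y'$, then for every $z$ [25],
$$\operatorname{dist}(\gamma_s,z)^2\le(1-s)\operatorname{dist}(y,z)^2+s\operatorname{dist}(y',z)^2-s(1-s)\operatorname{dist}(y,y')^2 .$$
- (b) The nearest-point projection onto a nonempty closed convex set exists and is $1$-Lipschitz [5, II.2.4].
- (c) Gluing two Hadamard spaces along isometric nonempty closed convex subsets gives a Hadamard space, in which both are isometrically embedded [5, II.11.1].
- (d) A Hadamard space of topological dimension $d$ has Helly number at most $d+1$ [18].

**F6. Chordal graphs [10].** A vertex is *simplicial* if its neighbors form a clique. In a finite chordal graph, every non-simplicial vertex lies on an induced path between two simplicial vertices.

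## C Lower Bound

### C.1 Proof of Theorem 1

Take distinct points $a,a'\in X$, or vertices of $\Gamma$ at distance $\Delta$. A client with bit $0$ runs the given protocol on $a$, and a client with bit $1$ runs it on $a'$. On obtaining $y$, it outputs $\min\{1,\operatorname{dist}(a,y)/\operatorname{dist}(a,a')\}$.

If the honest bits agree, validity forces each output to equal that bit. Otherwise the outputs lie in $[0,1]$. By the triangle inequality they differ by at most $\varepsilon$, or by at most $1/\Delta$ in the graph case. ∎

### C.2 Proof of Lemma 1

Let $r^*$ be the least positive integer $r$ with $(rn/f)^r\ge1/\varepsilon$. We show that $R_{\rm bin}(\varepsilon)=\Theta(\min\{f+1,r^*\})$, and then estimate $r^*$.

**Lower bound.** Let $R=R_{\rm bin}(\varepsilon)$. Without communication each client must output its own input, so $R\ge1$. Suppose that $R\le f$. Apply F4 with $f_s=\lfloor f/R\rfloor\ge f/(2R)$ and $n+f\le4n/3$. This gives $\varepsilon\ge(f/(3Rn))^R$, so $r^*\le3R$.

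**Upper bound.** Exact agreement takes $f+1$ rounds [24]. For the other bound we recall the protocol of [3].

In each iteration, every client gradecasts its current value, replaces entries of grade $0$ by $0$, and takes the trimmed mean. Once a client gives a sender a grade below $2$, it never echoes for that sender again. Such a sender is Byzantine, and ignoring it is the same as receiving nothing from it in round 1. So F1 continues to apply.

If two honest clients have different entries for sender $j$, then no honest client gave $j$ grade $2$. In all later iterations $j$ gets no honest echo, so it has grade $0$ everywhere. Hence the numbers $f_s$ of disputed entries in iterations $s=1,\dots,r$ sum to at most $f$. By F3 and the AM–GM inequality, the range shrinks by the factor
$$\prod_{s=1}^r\frac{f_s}{n-2f}\le\Big(\frac{3f}{rn}\Big)^r .$$
For $r=3r^*$ this is at most $\varepsilon$, so $9r^*$ rounds suffice.

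**Estimating $r^*$.** Put $L=\log(1/\varepsilon)$, $a=\log(n/f)>1$, $B=a+\log(1+L)$, and $q=L/B$. The condition defining $r^*$ is $r(a+\log r)\ge L$.

Since $r=\lceil L\rceil$ satisfies it, $r^*\le1+L$. Hence $L\le r^*B$, that is, $r^*\ge q$.

Conversely, $1+L\le(1+q)B$ and $\log B\le B/2$. These give $B\le2(a+\log(1+q))$, so $r=\lceil2(1+q)\rceil$ satisfies the condition. Therefore $r^*=\Theta(1+q)$. ∎

### C.3 Proof of Lemma 2

The first claim is Lemma 4(1), since here $k=d$.

For the second, let $a_0,\dots,a_d$ be affinely independent. Form $d+1$ groups of $f$ honest clients, where group $s$ has input $a_s$. The remaining client $z$ is Byzantine. It sends to group $s$ what it would send if its input were $a_s$.

Fix a client in group $s$, and let $r\ne s$. After one round, its view also arises in an execution where $z$ is honest with input $a_s$ and group $r$ is Byzantine. Its output must therefore lie in $\operatorname{conv}\{a_q:q\ne r\}$. These facets, over all $r\ne s$, meet only in $a_s$. So every honest client outputs its own input, and the diameter does not shrink. ∎

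## D Sensitivity Analysis

### D.1 Proof of Lemma 5

**Nonemptiness.** Each set $W$ in Definition 3 omits $e=\max\{|V|-(n-f),\,f_a\}$ indices of $V$. We claim that $he<|V|$.

- If $e=f_a$, then (1) gives $he<n-f\le|V|$.
- Otherwise $e=|V|-(n-f)\le f$, and (1) gives $he\le e+(h-1)f<e+n-f=|V|$.

So any $h$ of the sets $W$ share an index, and their hulls share a point. The Helly property gives $S(V)\ne\emptyset$.

**Nesting.** Let $V'=V\cup\{j\}$. If $|V|<n-f+f_a$, then $m(V')=m(V)+1$. Every subset of $V'$ of size $m(V')$ then contains a subset of $V$ of size $m(V)$, so $S(V)\subseteq S(V')$.

Otherwise $m(V')=m(V)=n-f$. Every hull in the definition of $S(V)$ then also occurs in that of $S(V')$, so $S(V')\subseteq S(V)$. ∎

### D.2 Proof of Lemma 6

Fix an ordering $j_1,\dots,j_p$ of $N\setminus C$, and let $V_s=C\cup\{j_1,\dots,j_s\}$. Consider the closed convex region of $Q(C,N)$ where $w_{j_1}\ge\dots\ge w_{j_p}$. For $w$ in this region and $\theta\in(0,1]$,
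$$\varphi(V_\theta(w))=\varphi(C)+\sum_{s=1}^p\mathbf 1[w_{j_s}\ge\theta]\,\big(\varphi(V_s)-\varphi(V_{s-1})\big).$$
Integrating over $\theta$ gives
$$\hat\varphi(w)=\varphi(C)+\sum_{s=1}^p w_{j_s}\big(\varphi(V_s)-\varphi(V_{s-1})\big).$$
So $\hat\varphi$ is $\Lambda$-Lipschitz for $\|\cdot\|_\infty$ on this region.

These finitely many regions cover $Q(C,N)$. The segment from $w$ to $w'$ therefore splits into finitely many subsegments, each inside one region. Their lengths add up to $\|w-w'\|_\infty$, and summing the bounds proves the lemma. ∎

### D.3 Proof of Proposition 1

**Step 1: telescoping.** Let $\psi$ be a real function of sets that is monotone under inclusion. Suppose that $\varphi(V)=\psi(S(V))$ takes values in an interval of length $\ell$.

By Lemma 5, along any chain $\varphi$ is first nondecreasing and then nonincreasing. If $f_a=0$, only the second phase occurs. If $f_a=f$, only the first occurs. The total variation along a chain is thus at most $c\ell$, and Lemma 6 gives
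$$|\hat\varphi(w)-\hat\varphi(w')|\le c\,\ell\,\delta. \tag{3}$$

**Step 2: normed spaces.** The function $\sigma_K$ is convex and Lipschitz. At almost every $g$ it is differentiable, and its gradient is the point of $K$ maximizing $\langle g,\cdot\rangle$. Gaussian integration by parts gives $\operatorname{st}(K)=\mathbb E[\nabla\sigma_K(g)]\in K$. So $\operatorname{Agg}(w)$ is a convex combination of points of $H$, and it lies in $H$.

For fixed $g$, let $\varphi_g(V)=\sigma_{S(V)}(g)$. Since $S(V)\subseteq H$, its values lie in an interval of length $|g|\sqrt d\,D$. By linearity, $\operatorname{Agg}(w)=\mathbb E[g\,\hat\varphi_g(w)]$. For every $u$ with $|u|=1$, inequality (3) and Cauchy–Schwarz give
$$\langle u,\operatorname{Agg}(w)-\operatorname{Agg}(w')\rangle\le c\sqrt d\,D\,\delta\ \mathbb E\big[|\langle u,g\rangle|\,|g|\big]\le c\sqrt d\,D\,\delta\cdot\sqrt d .$$
Taking the supremum over $u$ and using $\|\cdot\|\le|\cdot|$ proves the first bound.

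**Step 3: Hadamard spaces.** The safe areas are nonempty and bounded, so $\Phi_w$ is finite, nonnegative, and continuous. Inequality F5(a) is preserved by suprema over $z$ and by averages over $\theta$. Hence
$$\Phi_w(\gamma_s)\le(1-s)\Phi_w(y)+s\,\Phi_w(y')-s(1-s)\operatorname{dist}(y,y')^2 .$$
With $s=1/2$, this shows that every minimizing sequence is Cauchy. So a minimizer $y$ exists. Using $\Phi_w(y)\le\Phi_w(\gamma_s)$, dividing by $s$, and letting $s\to0$ gives
$$\Phi_w(y')\ge\Phi_w(y)+\operatorname{dist}(y,y')^2\qquad\text{for all }y'\in X. \tag{4}$$
In particular, the minimizer is unique. By F5(b), projecting onto $H$ does not increase the distance to any point of $H$. It therefore does not increase $\Phi_w$, so $y\in H$.

For a fixed $v\in H$, the function $V\mapsto\sup_{z\in S(V)}\operatorname{dist}(v,z)^2$ takes values in $[0,D^2]$. By (3), $|\Phi_w(v)-\Phi_{w'}(v)|\le c\delta D^2$.

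Now let $y=\operatorname{Agg}(w)$ and $y'=\operatorname{Agg}(w')$. Adding (4) for $w$ and for $w'$ gives
$$2\operatorname{dist}(y,y')^2\le\big[\Phi_w(y')-\Phi_{w'}(y')\big]+\big[\Phi_{w'}(y)-\Phi_w(y)\big]\le2c\delta D^2 .$$
This proves the second bound. ∎

## E Convergence Analysis

### E.1 Proof of Lemma 3

In all models, let $C$ consist of the indices $j$ with $b^i_j=1$ for all honest $i$. Let $N$ consist of those with $b^i_j=1$ for some honest $i$. Then $b^i\in Q(C,N)$ for every honest $i$. Malformed messages are ignored.

**Synchronous model.** Every client gradecasts its input. Client $i$ sets $b^i_j=1$ exactly when it gives sender $j$ grade $2$. By F1, $\mathcal G\subseteq C$. Also by F1, for each $j\in N$ all honest clients hold one common value $x_j$, which is the true input if $j$ is honest.

**Other models.** We use the gather procedure of [7]. Every client reliably broadcasts its input. Let $U_i$ be the growing set of senders for which client $i$ has delivered a value. Client $i$ *accepts* a received set once that set is contained in $U_i$. It proceeds as follows.

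1. When $|U_i|\ge n-f$, it sends $U_i$ to all as its first set.
2. After accepting first sets from $n-f$ clients, it sends their union to all as its second set.
3. After accepting second sets from $n-f$ clients, it lets $b^i$ be the indicator vector of the current $U_i$.

In the network-agnostic model, it delays step 3 until at least $4$ time units after its start.

An honest client only sends subsets of its own $U_i$. By F2, all honest clients accept such a set within $2$ time units. So all three steps finish in $O(1)$ time. F2 also gives property 2 within $2$ further units.

To bound $|C|$, note that each honest second set includes the first sets of at least $n-2f$ honest clients. By averaging, some honest first set $F$ is included in at least $n-2f>f$ honest second sets. In step 3 a client misses the second sets of at most $f$ clients, so it accepts one containing $F$. Hence $F\subseteq C$ and $|C|\ge n-f$.

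Finally, suppose that more than $f_a$ clients are Byzantine. Then we are in the network-agnostic model, with a common start and delays of at most one unit. All honest inputs are delivered by time $3$, so $\mathcal G\subseteq C$. ∎

### E.2 Proof of Lemma 4

Let $I$ be the interval spanned by the honest inputs.

**Part 1.** This is the rule of [9]. Every client sends its value to all. It replaces missing values by $0$, sorts the entries as $a_1\le\dots\le a_n$, and outputs $\frac1k\sum_{s=1}^k a_{sf+1}$. Since $(k+1)f<n$, all these indices lie between $f+1$ and $n-f$. So the selected entries lie in $I$.

The lists $a,a'$ of two honest clients share at least $n-f$ entries, so $a_r\le a'_{r+f}$ for $r\le n-f$. Therefore
$$\sum_{s=1}^k(a_{sf+1}-a'_{sf+1})=(a_{kf+1}-a'_{f+1})+\sum_{s=1}^{k-1}\big(a_{sf+1}-a'_{(s+1)f+1}\big)\le|I| .$$
By symmetry, the two outputs differ by at most $|I|/k$.

**Part 2, for $n\le8f$.** Here $\lambda=1/2$, and we use a midpoint rule as in [1]. Run the asynchronous dissemination of Appendix E.1. Client $i$ takes the values $x_j$ with $b^i_j=1$ and discards the $f$ smallest and $f$ largest. It outputs the midpoint of the interval $I_i$ spanned by the rest.

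We have $I_i\subseteq I$. Since $|C|\ge2f+1$, every $I_i$ contains the $(f+1)$-th smallest of the values $(x_j)_{j\in C}$. Subintervals of $I$ with a common point have midpoints within $|I|/2$ of each other.

**Part 2, for $n>8f$.** Every client sends its value to all, waits for $n-f$ senders, and outputs the trimmed mean. Two honest clients have at least $n-3f$ honest senders in common. After reordering, their lists differ in at most $2f$ entries.

By F3, the outputs lie in $I$ and differ by at most $2f|I|/(n-3f)$. This is at most $(f/n)^{1/3}|I|$, because $2x^{1/3}\le x-3$ for $x\ge8$. ∎

### E.3 Proof of Proposition 2

Take $C$, $N$, and $(x_j)_{j\in N}$ from Lemma 3, and let $C\subseteq V\subseteq N$. By property 3, $V$ contains at least $n-f$ honest indices or at least $|V|-f_a$ honest indices. In both cases it contains $m(V)$ of them, so $S(V)\subseteq H$.

In instance $j$ of step 2, all honest inputs are $1$ if $j\in C$, and all are $0$ if $j\notin N$. Binary $\delta$-agreement thus gives $w^i\in Q(C,N)$ and $\|w^i-w^{i'}\|_\infty\le\delta$ for all honest $i,i'$.

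If $w^i_j>0$, then $j\in N$. So the wait in step 3 ends within the time stated in Lemma 3, and all honest clients use the same points $x_j$. Proposition 1 shows that their outputs lie in $H$ and are within $\varepsilon D$ of each other. ∎

### E.4 Proof of Theorem 2

The lower bounds in Theorems 2–4 are Theorem 1, and the $\Theta$ estimates then follow from Lemma 1. It remains to prove the upper bounds.

In the synchronous model, $c=1$ and $k\ge d$. Run an optimal protocol for binary $\varepsilon$-agreement, followed by one round of Lemma 4(1). This achieves binary $(\varepsilon/d)$-agreement. Proposition 2 gives $R_X(\varepsilon)\le3+R_{\rm bin}(\varepsilon)+1$.

In the other models, follow binary $\varepsilon$-agreement by four steps of Lemma 4(2). Since $\lambda^4\le f/(2n)\le1/(2d)$, Proposition 2 gives time $T_{\rm bin}(\varepsilon)+O(1)$. ∎

### E.5 Proof of Theorem 3

Binary $\varepsilon$-agreement followed by $\varepsilon$-agreement on $\mathbb R$ solves binary $\varepsilon^2$-agreement. Theorem 2 with $d=1$ requires only $n>3f$. It therefore gives
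$$R_{\rm bin}(\varepsilon^2)\le2R_{\rm bin}(\varepsilon)+4,\qquad T_{\rm bin}(\varepsilon^2)\le2T_{\rm bin}(\varepsilon)+O(1). \tag{5}$$
Now apply Proposition 2. When $c=2$, add one step of Lemma 4(2). ∎

### E.6 Proof of Theorem 4

**Step 1: the clique complex.** Let $K(\Gamma)$ be the set of probability vectors on the vertices of $\Gamma$ whose support is a clique. Identify each vertex with its unit vector. Then $K(\Gamma)$ is a finite union of Euclidean simplices, and it has dimension $\omega-1$.

Define the distance between two points as the infimum of the Euclidean lengths of polygonal paths joining them, where each segment must lie in a simplex. This distance is at least the Euclidean distance, with equality inside each simplex. It follows that:

- every coordinate $y\mapsto y(v)$ is $1$-Lipschitz;
- every simplex is isometrically embedded;
- any two vertices are at distance at most $\sqrt2\,\Delta$.

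**Step 2: $K(\Gamma)$ is a Hadamard space.** We use induction over all finite connected chordal graphs. A single vertex is trivial. Otherwise F6 provides a simplicial vertex $v$, and $\Gamma-v$ is connected and chordal.

The space $K(\Gamma)$ is obtained by gluing two pieces: $K(\Gamma-v)$, and the simplex spanned by $v$ and its neighbors. They are glued along the simplex spanned by the neighbors of $v$. That simplex is nonempty, compact, and isometrically embedded in both pieces. It is convex in both, because geodesics are unique.

By F5(c), $K(\Gamma)$ is a Hadamard space, and $K(\Gamma-v)$ is a closed convex subset of it. By F5(d), the Helly number of $K(\Gamma)$ is at most $\omega$.

**Step 3: convex vertex sets span convex subcomplexes.** Let $U$ be a nonempty convex vertex set. We claim that $K(\Gamma[U])$ is closed and convex in $K(\Gamma)$. This is clear if $U$ contains every vertex.

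Otherwise some simplicial vertex $v$ lies outside $U$. Indeed, by F6, a convex set containing all simplicial vertices contains every vertex. Induced paths of $\Gamma-v$ are induced paths of $\Gamma$, so $U$ is convex in $\Gamma-v$. By induction, $K(\Gamma[U])$ is closed and convex in $K(\Gamma-v)$. By Step 2, it is then closed and convex in $K(\Gamma)$.

**Step 4: the protocol.** Run `LevelSafe` on $K(\Gamma)$ with $\varepsilon=1/(2\omega\Delta)$. Client $i$ obtains a point $y_i$ and outputs a vertex $v_i$ that maximizes $y_i(v)$.

For validity, let $U$ be the smallest convex vertex set containing the honest inputs. By Step 3, $y_i\in H\subseteq K(\Gamma[U])$. Hence $v_i\in U$.

For agreement, let $i$ and $j$ be honest. The support of $y_i$ has at most $\omega$ vertices, so $y_i(v_i)\ge1/\omega$. Also,
$$\operatorname{dist}(y_i,y_j)\le\varepsilon\sqrt2\,\Delta<1/\omega .$$
Since coordinates are $1$-Lipschitz, $y_j(v_i)>0$. Thus $v_i$ and $v_j$ both belong to the support of $y_j$, which is a clique.

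**Step 5: running time.** In the synchronous model, Proposition 2 needs $\delta=1/(4\omega^2\Delta^2)$. Since $k\ge\max\{2,\omega-1\}$, we have $4\omega^2\le9k^2\le k^6$. So it suffices to follow binary $\Delta^{-2}$-agreement by six rounds of Lemma 4(1). By (5),
$$R_\Gamma\le3+R_{\rm bin}(\Delta^{-2})+6\le2R_{\rm bin}(1/\Delta)+13 .$$

In the other models, $\delta=1/(8\omega^2\Delta^2)$ suffices. Since $\lambda^9\le\frac18(f/n)^2\le1/(8\omega^2)$, we follow binary $\Delta^{-2}$-agreement by nine steps of Lemma 4(2). By (5), the total time is $2T_{\rm bin}(1/\Delta)+O(1)$. ∎
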